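\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode,algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A pseudorandom generator for nonnegative $k$-submodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for submodular and $k$-submodular maximization use randomness to estimate the mean of the function under a product distribution. We show that one fixed list of points can replace the samples for all functions at once. For a product distribution on $n$ elements whose nonzero probabilities are at least $\delta$, we construct a generator with seed length $\poly(\log(1/\delta)/\eps)\cdot\log n$ that preserves the mean of every nonnegative $k$-submodular function within a factor $1\pm\eps$. For fixed $\eps$ and $\delta$ the list has polynomial size. At an arbitrary point, the multilinear extension can be approximated within $1\pm\eps$ by quasi-polynomially many nonadaptive queries. As an application, for fixed $k\ge2$ and $\eps$ we derandomize the framework of [Iwata, Tanigawa, and Yoshida 2016], including its nonmonotone case, with a loss of $\eps$ in the ratio. The algorithm runs in polynomial time and uses a constant number of rounds of queries.
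\end{abstract}

\section{Introduction}

Let $V$ be a set of $n\ge2$ elements. A function $f:2^V\to\R$ is submodular when $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B\subseteq V$. Maximization of a nonnegative submodular function, given by a value oracle, relies heavily on independent sampling. A uniformly random set is a $1/4$-approximation \cite{FMV}. Continuous methods such as \cite{CCPV} work with the multilinear extension, which is the mean of $f$ under a product distribution and is estimated from samples.

Buchbinder and Feldman \cite{BF16} asked whether randomness is necessary here, and derandomized the Double Greedy algorithm by maintaining a distribution of small support. In \cite{BF24} they identified the evaluation of the multilinear extension as the main obstacle for constrained problems, and avoided it by introducing another extension. Better deterministic algorithms for a matroid constraint followed \cite{CLSZ,Thr}. The algorithm of \cite{Thr} evaluates the expectations it needs over explicit finite lists, and handles very small probabilities by local search. The aim in each of these works is to derandomize a particular algorithm.

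The same question arises for $k$-submodular functions \cite{HK}, in which each element receives one of $k$ labels or the value $0$.

\begin{definition}
For $x,y\in\{0,1,\dots,k\}^V$, define $x\sqcap y$ and $x\sqcup y$ coordinatewise. If $x(e)=y(e)$, both take this value. Otherwise $(x\sqcap y)(e)=0$, while $(x\sqcup y)(e)$ is $0$ if $x(e)$ and $y(e)$ are both nonzero, and is the nonzero one if not. A function $f:\{0,1,\dots,k\}^V\to\R$ is $k$-submodular if
\[ f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y)\quad\text{for all }x,y. \]
\end{definition}

The cases $k=1$ and $k=2$ are the submodular and the bisubmodular functions. For nonnegative $f$, Ward and \v{Z}ivn\'y \cite{WZ} gave a deterministic $1/3$-approximation. Iwata, Tanigawa, and Yoshida \cite{ITY} obtained the randomized ratios $1/2$ in general and $\frac{k}{2k-1}$ for monotone functions, and the latter is optimal \cite{Chen}. The general ratio was raised to $\frac{k^2+1}{2k^2+1}$ for $k\ge3$ \cite{O19}, and to $\frac{k}{2k-1}-\eps$ for $k\ge5$ \cite{Agg}. Oshima \cite{O16} derandomized the monotone algorithm by the method of \cite{BF16}. He left the nonmonotone case open, noting that the support would become exponentially large.

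In this paper, we derandomize independent sampling itself. We construct a distribution of small support that does not depend on $f$. For a product distribution $u$ on $\{0,\dots,k\}^V$ with rational probabilities, write $F(u)=\E_{x\sim u}[f(x)]$.

\begin{theorem}\label{main}
Let $k\ge1$ and $\eps,\delta\in(0,1/2]$. Suppose that under $u$ each coordinate takes each value in $\{0,\dots,k\}$ with probability zero or at least $\delta$. There is a map $G:\{0,1\}^d\to\{0,\dots,k\}^V$ with
\[ d=\poly\big(\log(1/\delta)/\eps\big)\cdot\log n \]
such that every nonnegative $k$-submodular function $f$ satisfies
\[ (1-\eps)F(u)\le 2^{-d}\sum_{\omega\in\{0,1\}^d}f(G(\omega))\le(1+\eps)F(u). \]
The map is computable in time polynomial in $d$ and the encoding length of $u$.
\end{theorem}

For example, one explicit list of $n^{\poly(1/\eps)}$ sets gives the mean of every nonnegative submodular function within $1\pm\eps$. To our knowledge, even the existence of such a list was not known. It cannot be obtained by choosing the sets at random: for small constant $\eps$, a list of $e^{n/300}$ independent random sets fails with high probability (Theorem~\ref{limits}).

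We derive two consequences.
\begin{itemize}
\item For every product distribution $u$, the value $F(u)$ can be approximated within $1\pm\eps$, deterministically and nonadaptively, with $2^{\poly(\log(nk)/\eps)}$ queries (Theorem~\ref{allpoints}).
\item For fixed $k\ge2$ and $\eps$, the algorithms of \cite{ITY,O19} can be made deterministic and polynomial-time with a loss of $\eps$ (Theorems~\ref{ratio} and~\ref{queries}). This answers the question of \cite{O16} for fixed $k$, up to $\eps$. Our algorithm uses $O(k^2/\eps^2)$ rounds of queries, whereas that of \cite{O16} uses $n$. It also gives a deterministic constant-round $(1/2-\eps)$-approximation for unconstrained submodular maximization, for which \cite{CFK,ENV} use sampling.
\end{itemize}

The generator takes the signs of $n$ nearly independent Gaussian variables in dimension $O(\log n)$. Low-dimensional vectors were used for derandomization in \cite{EIO}, where only pairs of coordinates matter. To treat a function of all coordinates, we use Slepian's interpolation \cite{Sle} and the fact that all mixed derivatives of $F$ have the same sign. This handles Lipschitz functions. We then prove that every nonnegative bisubmodular function lies between two Lipschitz bisubmodular functions with nearly equal means. Sandwiching is a standard way to analyze a generator \cite{Baz}; the work lies in constructing the lower function.

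\section{Preliminary}

We call $x\in\{0,\dots,k\}^V$ a labeling. It is \emph{full} if no coordinate is $0$. The labeling $x|_A$ agrees with $x$ on $A$ and is $0$ elsewhere, and $x-e$ means $x|_{V\setminus\{e\}}$. We write $x\preceq y$ if $x=y|_A$ for some $A$, and $f$ is monotone if it is nondecreasing in this order. For $x(e)=0$, let $\Delta_{e,i}f(x)$ be the change in $f$ when $e$ receives label $i$. We put $a^+=\max\{a,0\}$.

\begin{theorem}[\cite{WZ}]\label{wz}
A function $f$ is $k$-submodular exactly when it has the following two properties.
\begin{itemize}
\item Orthant submodularity: $\Delta_{e,i}f(x)\ge\Delta_{e,i}f(y)$ whenever $x\preceq y$ and $y(e)=0$.
\item Pairwise monotonicity: $\Delta_{e,i}f(x)+\Delta_{e,j}f(x)\ge0$ whenever $x(e)=0$ and $i\ne j$.
\end{itemize}
\end{theorem}

We identify a product distribution with the vector $u=(u_{e,i})$ of the probabilities of the nonzero labels. The multilinear extension $F(u)$ is affine in each block $u_e$. Its derivative $F_{e,i}(u)$ equals $\E_{x\sim u}[\Delta_{e,i}f(x-e)]$. By orthant submodularity all second derivatives $F_{e,i;e',i'}$ are nonpositive, so $\nabla F$ is coordinatewise nonincreasing.

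For bisubmodular functions we name the labels $+1$ and $-1$, and $\mu(f)$ denotes the mean of $f$ over $\{\pm1\}^V$.

The next lemma collects known facts. Part (a) is the self-bounding property \cite{Von}, and (b) is the greedy inequality for bisubmodular polyhedra \cite{Fuj}, stated for general $k$.

\begin{lemma}\label{basic}
Let $f$ be nonnegative and $k$-submodular.
\begin{itemize}
\item[(a)] $\sum_e(f(x)-f(x-e))^+\le f(x)$ for every $x$.
\item[(b)] Let $x$ be full. Assign its labels one at a time in any order, starting from $0$, and let $y_e$ be the change in $f$ at $e$. Then every $z$ satisfies
\[ f(z)\ge f(x)-\sum_{e:\,z(e)=0}y_e-2\sum_{e:\,z(e)\notin\{0,x(e)\}}y_e. \]
\item[(c)] If $x$ is full and $z$ is a random full labeling with $\Pr[z(e)\ne x(e)]=\eta$ for all $e$, then $\E[f(z)]\ge(1-2\eta)f(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $A$ index the positive terms. By orthant submodularity their sum is at most $f(x)-f(x|_{V\setminus A})\le f(x)$.

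(b) Orthant submodularity gives $f(x|_A)\ge f(0)+\sum_{e\in A}y_e$, with equality for $A=V$. Let $P=\{e:z(e)=x(e)\}$ and $N=\{e:z(e)\notin\{0,x(e)\}\}$. Substitute these bounds into $f(z)+f(x)\ge f(x|_P)+f(x|_{V\setminus N})$.

(c) Take expectations in (b), and use $\sum_ey_e=f(x)-f(0)\le f(x)$. \qed
\end{proof}

The following lemma will reduce Theorem~\ref{main} to the bisubmodular case.

\begin{lemma}\label{choice}
Let $f$ be nonnegative and $k$-submodular, and let $\alpha,\beta$ be labelings satisfying one of the following.
\begin{itemize}
\item[(i)] For every $e$, either $\alpha(e)=\beta(e)$ or one of the two is $0$.
\item[(ii)] $\alpha$ and $\beta$ are $0$ on the same elements.
\end{itemize}
For $b\in\{\pm1\}^V$, let $x_b(e)$ be $\alpha(e)$ if $b(e)=1$ and $\beta(e)$ otherwise. Then $b\mapsto f(x_b)$ extends to a nonnegative bisubmodular function.
\end{lemma}
\begin{proof}
In case (ii), put $x_b(e)=(\alpha\sqcap\beta)(e)$ when $b(e)=0$. The map $b\mapsto x_b$ then commutes with $\sqcap$ and $\sqcup$.

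In case (i), we may exchange the two signs in some coordinates and assume $\beta\preceq\alpha$. Then $f(x_b)=h(b^{-1}(1))$ for a nonnegative submodular $h$. With $X=b^{-1}(1)$ and $Y=b^{-1}(-1)$, take the usual extension
\begin{equation}\label{embed}
 \tfrac12\big(h(X)+h(V\setminus Y)\big).
\end{equation}
Both properties in Theorem~\ref{wz} follow from the submodularity of $h$. \qed
\end{proof}

\section{Existing randomized algorithms}

Let $k\ge2$. The algorithms of \cite{ITY,O19} visit the elements in turn. At each element they compute the vector $y\in\R^k$ of marginal values and draw a label from a distribution $p(y)$. The vector $y$ lies in a cone $\mathcal C$, which is $\{y:y_i+y_j\ge0\text{ for }i\ne j\}$ for general functions and $\R_+^k$ for monotone ones.

\begin{definition}
A rule with constant $c\in[0,1]$ is a polynomial-time map from $y\in\mathcal C$ to distributions $p(y)$ on $\{1,\dots,k\}$ such that
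\begin{equation}\label{rule}
 a_l-\langle p(y),a\rangle\le c\,\langle p(y),y\rangle
\end{equation}
for all labels $l$ and all $a\in\mathcal C$ with $a\le y$.
\end{definition}

A rule gives a randomized $\frac1{1+c}$-approximation \cite{ITY}. The analyses in the two papers establish the following rules.

\begin{theorem}[\cite{ITY}, Section 2; \cite{O19}, Section 4]\label{rules}
For monotone functions there is a rule with $c=1-1/k$. For general functions there is a rule with $c=1$, and for $k\ge3$ there is one with $c=k^2/(k^2+1)$.
\end{theorem}

For monotone functions, the left side of (\ref{rule}) is at most $(1-p_l)y_l$. The unknown vector $a$ disappears, and \cite{O16} needs only $k$ inequalities on average over the current support. For general functions, the position of a negative entry of $a$ can vary over the support, and the number of inequalities becomes exponential. In Section~\ref{det} we apply the rule to the gradient of $F$ instead, so that there is only one unknown vector for each element.

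\section{Pseudorandom generator}

We begin with the uniform distribution on $\{\pm1\}^V$. Fix a rational $\gamma\in(0,1/2]$. The generator has two ingredients.

The first is a family of unit vectors $v_e\in\{\pm T^{-1/2}\}^T$ with $T=O(\gamma^{-4}\log n)$ and
\[ |\langle v_e,v_{e'}\rangle|\le\gamma^2\qquad(e\ne e'). \]
Random vectors have this property by Hoeffding's inequality, and the method of conditional expectations finds such vectors in polynomial time.

The second is a discretization of a standard Gaussian variable $g$. Cut $\R$ into $K$ intervals of equal Gaussian measure. Represent the $j$-th interval by a rational approximation $c_j$ of its conditional mean, with $c_{K+1-j}=-c_j$. Let $\hat g$ be the representative of the interval containing $g$. The bounded intervals have total length $O(\sqrt{\log K})$, and the other two have bounded conditional variance. So we can make $\E[(g-\hat g)^2]=O(\log K/K)$, and a power of two $K=O(\gamma^{-4})$ gives
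\begin{equation}\label{disc}
 \E[g-\hat g]=0,\qquad \E[(g-\hat g)^2]\le\gamma^3.
\end{equation}

\begin{algorithm}
\caption{A generator for the uniform distribution}\label{gen}
\begin{algorithmic}
\State {\bf Input:} A seed $(j_1,\dots,j_T)\in\{1,\dots,K\}^T$.
\State {\bf Output:} A vector $\hat x\in\{\pm1\}^V$.
\For{$e\in V$}
 \State $\hat x(e)\gets\sgn\langle v_e,(c_{j_1},\dots,c_{j_T})\rangle$, where $\sgn0=1$.
\EndFor
\State \Return $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{core}
Let $\eps\in(0,1/2]$, and let $\gamma$ be a sufficiently small constant times $\eps^2$. Algorithm~\ref{gen} has seed length $O(\eps^{-8}\log(1/\eps)\log n)$. On a uniform seed, its output satisfies
\[ |\E[f(\hat x)]-\mu(f)|\le\eps\mu(f) \]
for every nonnegative bisubmodular function $f$.
\end{theorem}

By (\ref{embed}), this includes all nonnegative submodular functions. We prove it in the next two subsections.

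\subsection{Lipschitz functions}

We say that $f$ \emph{has weight $W$} if there are $w_e\ge0$ with $\sum_ew_e\le W$ and $|\Delta_{e,i}f|\le w_e$ everywhere. The generator does not know the numbers $w_e$.

\begin{lemma}\label{lip}
If $f$ is bisubmodular and has weight $W$, then $|\E[f(\hat x)]-\mu(f)|=O(\gamma W)$, with an absolute constant.
\end{lemma}
\begin{proof}
Let $g\in\R^T$ and $Y\in\R^V$ be independent standard Gaussian vectors, and put $X_e=\langle v_e,g\rangle$. Then $\mu(f)=\E[f(\sgn Y)]$. Discretizing each coordinate of $g$ gives a uniform seed, so we may take $\hat x(e)=\sgn\langle v_e,\hat g\rangle$. By (\ref{disc}) and Chebyshev's inequality,
\[ \Pr[\hat x(e)\ne\sgn X_e]\le\Pr[|X_e|\le\gamma]+\Pr[|\langle v_e,g-\hat g\rangle|>\gamma]\le2\gamma. \]
Thus $|\E[f(\hat x)]-\E[f(\sgn X)]|\le4\gamma W$. It remains to compare $X$ with $Y$.

Take a smooth nondecreasing $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[\gamma,\infty)$, with $\psi'=O(\gamma^{-1})$ and $|\psi''|=O(\gamma^{-2})$. For $Z\in\R^V$ and $\theta\in[0,\gamma]$, define
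\[ \Phi(Z,\theta)=F(u),\qquad u_{e,i}=\psi(iZ_e-\theta)\quad(i=\pm1). \]
At most one of $u_{e,1},u_{e,-1}$ is nonzero, so $u$ is a product distribution. A sample from it is $\sgn Z$ with some coordinates set to $0$, and only coordinates with $|Z_e|\le2\gamma$ are affected. Hence any random $Z$ with standard Gaussian marginals satisfies
\begin{equation}\label{soft}
 |\E[\Phi(Z,\theta)]-\E[f(\sgn Z)]|\le2\gamma W.
\end{equation}

Define
\[ H(Z,\theta)=-\sum_{e\ne e'}\sum_{i,i'}\psi'(iZ_e-\theta)\,\psi'(i'Z_{e'}-\theta)\,F_{e,i;e',i'}(u). \]
The mixed derivatives of $\Phi$ in $Z$ consist of the same terms, up to sign. Since every $F_{e,i;e',i'}$ is nonpositive,
\begin{equation}\label{hess}
 \sum_{e\ne e'}\Big|\frac{\partial^2\Phi}{\partial Z_e\partial Z_{e'}}\Big|\le H.
\end{equation}
On the other hand, $F$ is affine in each block, so
\[ \frac{\partial\Phi}{\partial\theta}=-\sum_{e,i}\psi'(iZ_e-\theta)F_{e,i},\qquad
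 \frac{\partial^2\Phi}{\partial\theta^2}=-H+\sum_{e,i}\psi''(iZ_e-\theta)F_{e,i}. \]
We have $|F_{e,i}|\le w_e$. For standard Gaussian $Z_e$, we also have $\E[\psi'(iZ_e-\theta)]=O(1)$ and $\E|\psi''(iZ_e-\theta)|=O(1/\gamma)$. Integrating the second identity in $\theta$ and bounding the boundary terms by the first gives
\begin{equation}\label{mass}
 \int_0^\gamma\E[H(Z,\theta)]\,d\theta=O(W),
\end{equation}
whatever the correlations among the $Z_e$ are.

Let $Z^t=\sqrt t\,X+\sqrt{1-t}\,Y$, which has standard Gaussian marginals. The covariance matrices of $X$ and $Y$ agree on the diagonal. The Gaussian interpolation formula \cite[Section 7.2]{Ver} therefore reads
\[ \E[\Phi(X,\theta)]-\E[\Phi(Y,\theta)]
 =\frac12\int_0^1\sum_{e\ne e'}\langle v_e,v_{e'}\rangle\,
 \E\Big[\frac{\partial^2\Phi}{\partial Z_e\partial Z_{e'}}(Z^t,\theta)\Big]dt. \]
Average over $\theta\in[0,\gamma]$. By (\ref{hess}) and (\ref{mass}), the result has absolute value at most $\gamma^2\cdot\gamma^{-1}\cdot O(W)$. Applying (\ref{soft}) to $X$ and $Y$ finishes the proof. \qed
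\end{proof}

\subsection{Removing the Lipschitz condition}

The weight of $f$ can be of order $n\mu(f)$, so Lemma~\ref{lip} alone does not give a relative error.

\begin{lemma}\label{sandwich}
Let $f$ be nonnegative and bisubmodular, $\mu=\mu(f)$, and $\eta\in(0,1/2]$. There are bisubmodular functions $\underline f$ and $\overline f$ of weight $16\mu/\eta$ such that $\underline f\le f\le\overline f$ on $\{\pm1\}^V$ and
\[ \mu(\underline f)\ge(1-\eta)\mu,\qquad\mu(\overline f)=\mu/(1-\eta). \]
\end{lemma}
\begin{proof}
Let $x$ be uniform on $\{\pm1\}^V$, and give each element an independent uniform arrival time $U_e\in[0,1]$. Let $r_t=x|_{\{e:U_e\le t\}}$. For a labeling $z$, put
\[ M_e(z)=\max_{i=\pm1}\Delta_{e,i}f(z-e),\qquad S_e(z)=\sum_{i=\pm1}\Delta_{e,i}f(z-e). \]
By Theorem~\ref{wz}, $M_e$ is nonincreasing in $z$, $S_e\ge0$, and $|\Delta_{e,i}f(z-e)|\le M_e(z)$. Write
\[ m_e(t)=\E[M_e(r_t)],\qquad m_e=\int_0^1m_e(t)\,dt. \]

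\emph{Step 1: first moments.}
We have $\frac d{dt}\E[f(r_t)]=\frac12\sum_e\E[S_e(r_t)]\ge0$, so $\E[f(r_t)]\le\mu$. Element $e$ has each label in $r_t$ with probability $t/2$, independently of $r_t-e$. Lemma~\ref{basic}(a) therefore gives
\begin{equation}\label{mt}
 \sum_em_e(t)\le2\mu/t.
\end{equation}
Also,
\[ \Delta_{e,i}f(r_t-e)=S_e(r_t)-\Delta_{e,-i}f(r_t-e)\le S_e(r_t)-\Delta_{e,-i}f(r_1-e), \]
so $M_e(r_t)\le S_e(r_t)+M_e(r_1)$. Integrating and using (\ref{mt}) at $t=1$, we get
\begin{equation}\label{msum}
 \sum_em_e\le2(\mu-f(0))+2\mu\le4\mu.
\end{equation}

\emph{Step 2: second moments.}
We claim that
\begin{equation}\label{second}
 \E\Big[\Big(\int_0^1M_e(r_t)\,dt\Big)^2\Big]\le2m_e^2.
\end{equation}
Fix $h\ge0$. The family $\mathcal A=\{z:M_e(z)>h\}$ is closed downward. Put $Q(t)=\Pr[r_t\in\mathcal A]$ for $t\le1$ and $Q(t)=0$ for $t>1$. As in the threshold argument of \cite{BT}, we show that $Q(t+t')\le Q(t)Q(t')$.

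We may assume $t+t'\le1$. Let $r=r_t$, and let $r'$ be the restriction of $x$ to the elements arriving in $(t,t+t']$. Then $Q(t+t')\le\Pr[r\in\mathcal A,\ r'\in\mathcal A]$. One element $a$ at a time, replace the pair $(r(a),r'(a))$ by an independent pair with the same marginals. Given all other coordinates, the two indicators are functions $A,B$ of $r(a),r'(a)$ respectively, and both are largest at $0$. Before the replacement, $r(a)$ and $r'(a)$ are never both nonzero. So the replacement increases $\E[AB]$ by
\[ tt'\Big(A(0)-\frac{A(1)+A(-1)}2\Big)\Big(B(0)-\frac{B(1)+B(-1)}2\Big)\ge0. \]
At the end the probability is $Q(t)Q(t')$, as required.

Let $\tau_h$ be the length of the initial interval $\{t\in[0,1]:r_t\in\mathcal A\}$. Then $\E[\tau_h]=\int_0^\infty Q(t)\,dt$ and
\[ \E[\tau_h^2]=2\int_0^\infty\!\!\int_0^\infty Q(t+t')\,dt\,dt'\le2\E[\tau_h]^2. \]
Since $\int_0^1M_e(r_t)\,dt=\int_0^\infty\tau_h\,dh$, Minkowski's inequality gives (\ref{second}).

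\emph{Step 3: the lower function.}
Put $w_e=4m_e/\eta$ and
\[ \underline f(z)=\min_{z'\in\{-1,0,1\}^V}\Big\{f(z')+\sum_ew_e|z(e)-z'(e)|\Big\}. \]
Clearly $\underline f\le f$ and $|\Delta_{e,i}\underline f|\le w_e$. By (\ref{msum}), $\underline f$ has weight $16\mu/\eta$. The function $|a-b|$ on $\{-1,0,1\}^2$ is bisubmodular by Theorem~\ref{wz}, because the two marginals of one variable are $1,1$ when the other is zero and $1,-1$ otherwise. So the expression in braces is jointly bisubmodular in $(z,z')$. Applying its defining inequality to two minimizing pairs shows that $\underline f$ is bisubmodular.

Now fix $x$, and apply Lemma~\ref{basic}(b) in the order of arrival. The change at $e$ is at most $M_e(r_{U_e})$. Since $M_e(r_t)$ does not depend on $U_e$ for fixed $t$, averaging over the arrival times gives, for every $z'$,
\[ f(z')\ge f(x)-\sum_e\phi_e(x)|x(e)-z'(e)|,\qquad
 \phi_e(x)=\E\Big[\int_0^1M_e(r_t)\,dt\ \Big|\ x\Big]. \]
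Therefore $\underline f(x)\ge f(x)-2\sum_e(\phi_e(x)-w_e)^+$. If $m_e=0$, then $\phi_e=0$. Otherwise, Jensen's inequality and (\ref{second}) give
\[ \E[(\phi_e-w_e)^+]\le\frac{\E[\phi_e^2]}{4w_e}\le\frac{\eta m_e}8. \]
With (\ref{msum}), we obtain $\mu(\underline f)\ge(1-\eta)\mu$.

\emph{Step 4: the upper function.}
Let $z[r]$ be $z$ overwritten by the nonzero coordinates of $r$, and put
\[ \overline f(z)=\frac1{1-\eta}\,\E[f(z[r_\eta])]. \]
Fixing coordinates preserves bisubmodularity, so $\overline f$ is bisubmodular. Element $e$ escapes overwriting with probability $1-\eta$, and $r_\eta\preceq z[r_\eta]$. Hence $|\Delta_{e,i}\overline f|\le m_e(\eta)$, and $\overline f$ has weight $2\mu/\eta$ by (\ref{mt}). For full $z$, overwriting flips each sign with probability $\eta/2$, so $\overline f(z)\ge f(z)$ by Lemma~\ref{basic}(c). Finally, overwriting preserves the uniform distribution, so $\mu(\overline f)=\mu/(1-\eta)$. \qed
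\end{proof}

\begin{proof}[of Theorem~\ref{core}]
Take $\eta=\eps/4$ in Lemma~\ref{sandwich}. By Lemma~\ref{lip}, the generator changes the means of $\underline f$ and $\overline f$ by $O(\gamma\mu/\eps)\le\eps\mu/2$. Both means are within $\eps\mu/2$ of $\mu$, and $\E[\underline f(\hat x)]\le\E[f(\hat x)]\le\E[\overline f(\hat x)]$. The seed length is $T\log_2K$. \qed
\end{proof}

\subsection{General product distributions}

Because the error in Theorem~\ref{core} is relative, we can apply it to one bit of each label at a time.

\begin{proof}[of Theorem~\ref{main}]
A sample from $u$ can be written as $\ell|_Z$. Here $Z$ is a random set, $\ell$ is a random full labeling, and all their coordinates are independent. The law of $\ell(e)$ is that of the label conditioned on being nonzero; we put $\ell(e)=1$ if the label is always zero. All nonzero probabilities in the laws of these coordinates are at least $\delta$.

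Let $\eta=\eps/64$ and $L=\lceil\log_2(1/(\eta\delta))\rceil$. By rounding cumulative sums, make all these probabilities multiples of $2^{-L}$. Zeros stay zero, and the other probabilities change by a factor $1\pm\eta$. Let $F'$ be the resulting mean of $f$.

The new law of each coordinate is a mixture of the old law, with weight $1-\eta$, and some other law, with weight $\eta$. First change the law of $Z$. Condition on $\ell$ and, in each coordinate, on a sample from each of the two components. The remaining choice is of type (i) in Lemma~\ref{choice}, so Lemma~\ref{basic}(c) shows that the mean retains a factor at least $1-2\eta$. Changing the law of $\ell$ is the same, with type (ii). The old and new laws can also be interchanged in this argument. Hence
\[ (1-2\eta)^2F(u)\le F'\le(1-2\eta)^{-2}F(u). \]

The new distribution is generated from $2L$ independent uniform vectors in $\{\pm1\}^V$. The $e$-th coordinates of the first $L$ vectors decide whether $e\in Z$, and those of the others decide $\ell(e)$. If all vectors but one are fixed, the labeling is of type (i) or (ii) as a function of the remaining vector. Replace the vectors one at a time by independent outputs of Algorithm~\ref{gen} with error $\eps/(8L)$. By Lemma~\ref{choice} and Theorem~\ref{core}, each replacement changes the mean by a factor $1\pm\eps/(8L)$. The total change from $F(u)$ is within a factor $1\pm\eps$, and the seed length is
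\[ O\big(\eps^{-8}L^9\log(L/\eps)\log n\big). \]
This has the stated form. \qed
\end{proof}

If we allow weights on the list, no lower bound on the probabilities is needed.

\begin{theorem}\label{allpoints}
Given any product distribution $u$ and $\eps\in(0,1/2]$, one can construct $2^{\poly(\log(nk)/\eps)}$ labelings $x_j$ and weights $\lambda_j\ge0$ such that
\[ \Big|\sum_j\lambda_jf(x_j)-F(u)\Big|\le\eps F(u) \]
for every nonnegative $k$-submodular $f$.
\end{theorem}
\begin{proof}
Let $\pi=\eps/(4n^2)$ and $\delta=\pi/(k+1)$. Call a value in $\{0,\dots,k\}$ rare for $e$ if its probability is below $\delta$. Let $P(B)$ be the probability that $B$ is the set of elements taking rare values. For each element, draw independently a value conditioned on being rare (when this is possible) and a value conditioned on not being rare. Let $s^B$ use the former on $B$ and the latter elsewhere. Then $F(u)=\sum_BP(B)\E[f(s^B)]$.

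Suppose $P(B)>0$ and $|B|\ge3$. For labelings below a common labeling, the values of their join and of their meet are each at most the sum of their values. Hence
\[ f(s^B)\le\sum_{a\in B}f\big(s^{\{a\}}|_{(V\setminus B)\cup\{a\}}\big)
 \le\sum_{a\in B}\sum_{b\in B\setminus\{a\}}f(s^{\{a\}}-b). \]
The labelings $s^{\{a\}}$ and $s^{\{a,b\}}$ differ exactly at $b$. Either one of them equals $s^{\{a\}}-b$, or pairwise monotonicity applies. In both cases $f(s^{\{a\}}-b)\le f(s^{\{a\}})+f(s^{\{a,b\}})$. Thus
\[ f(s^B)\le n\sum_{A\subset B,\ |A|\le2}f(s^A). \]
Moreover $\sum_{B\supsetneq A}P(B)\le((1-\pi)^{-n}-1)P(A)\le2n\pi P(A)$. So the sets with $|B|\ge3$ contribute at most $2n^2\pi F(u)=\eps F(u)/2$, and we discard them.

There are $O(n^2k^2)$ choices of a set $B$ with $|B|\le2$ together with its rare values. Conditioning on one choice gives a product distribution whose nonzero probabilities are at least $\delta$. Apply Theorem~\ref{main} to it with error $\eps/2$, and weight the resulting average by the probability of the choice. \qed
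\end{proof}

\subsection{Limitations}

The size of the list must be exponential in a power of $1/\eps$. Also, its points cannot all be far apart, a phenomenon related to the matroids of Balcan and Harvey \cite{BH}. Here we identify sets with vectors in $\{\pm1\}^V$.

\begin{theorem}\label{limits}
Suppose that the average over $a_1,\dots,a_N\in\{\pm1\}^V$ gives the mean of every nonnegative submodular function within a factor $1\pm\eps$.
\begin{itemize}
\item[(a)] If $1/n\le\eps\le1/16$, then $N\ge e^{1/(16\eps)}$.
\item[(b)] If $N\le e^{n/8}/2$ and $\langle a_j,a_{j'}\rangle\le n/8$ for all $j\ne j'$, then $\eps\ge1/176$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\varphi:[-1,1]^V\to[-b,b]$ be continuously differentiable and piecewise smooth, with mixed second derivatives at most $\beta/n^2$. Put $h(x)=b+\frac\beta2(1-(\frac1n\sum_ex_e)^2)$. Both $h$ and $h+\varphi$ are nonnegative and submodular on $\{\pm1\}^V$. Hence
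\begin{equation}\label{test}
 \frac1N\sum_j\varphi(a_j)-\mu(\varphi)\le\eps(3b+\beta).
\end{equation}

(a) Take $b=1$, $\beta=1/(8\eps)$, and $\varphi(x)=\beta^{-1}\ln(\frac1N\sum_je^{\beta\langle a_j,x\rangle/n})$. Each mixed derivative is $\beta/n^2$ times a covariance of two signs. We have $\varphi(a_j)\ge1-8\eps\ln N$, and Jensen's inequality gives $\mu(\varphi)\le\beta/(2n)\le1/16$. By (\ref{test}), $8\eps\ln N\ge5/8$.

(b) Take $\varphi(x)=\sum_j((\langle a_j,x\rangle/n-1/2)^+)^2$. If $m\ge1$ terms are nonzero at $x$, the Cauchy--Schwarz inequality gives $m^2/4\le m+m^2/8$, so $m\le8$. Thus $b=2$ and $\beta=16$ are valid. We have $\varphi(a_j)\ge1/4$, and Hoeffding's inequality gives $\mu(\varphi)\le Ne^{-n/8}/4\le1/8$. By (\ref{test}), $22\eps\ge1/8$. \qed
\end{proof}

By Hoeffding's inequality, up to $e^{n/300}$ independent uniform points satisfy the hypothesis of (b) with probability $1-o(1)$.

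\section{Deterministic algorithm}\label{det}

In this section $k\ge2$, $\eps\in(0,1/2]$, and a rule with constant $c$ is given. If the rule is for monotone functions, we assume that $f$ is monotone. Algorithm~\ref{alg} increases the probabilities of all elements together. This plan follows the parallel Double Greedy algorithms \cite{CFK,ENV} and the continuous method for $k$-submodular functions \cite{HWZ}.

Let $q$ be the least integer with $q\ge768k^2/\eps^2$, and put $s=\lceil\eps q/(8k)\rceil$ and $J=q-ks$. Then $\eps/8\le ks/q\le\eps/4$. The iterate $u^j$ will satisfy $u^j_{e,i}\ge1/q$ and $\sum_iu^j_{e,i}=t_j$, where $t_j=(ks+j)/q$. We always use Theorem~\ref{main} with error $q^{-4}$ and $\delta=q^{-2}$.

To estimate the gradient at $u^j$, for $j<J$, consider three independent objects with product distributions:
\begin{itemize}
\item a full labeling $\ell$ with $\Pr[\ell(e)=i]=u^j_{e,i}/t_j$;
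\item a set $Z$ containing each element with probability $t_j$;
\item a set $R$ containing each element with probability $q^{-2}$.
\end{itemize}
For a label $i$ and $A\subseteq V$, form the labeling that equals $\ell$ on $Z$, equals $i$ on $(R\cap A)\setminus Z$, and is $0$ elsewhere. The mean of $f$ on it is
\[ \Gamma_i(A)=F(u^j+h_j\mathbf 1_{A\times\{i\}}),\qquad h_j=(1-t_j)q^{-2}\in[q^{-3},q^{-2}]. \]
Let $\hat\Gamma_i(A)$ be the mean when $\ell,Z,R$ come from Theorem~\ref{main} with three independent seeds. We compute it by enumerating the seeds. Number the elements $1,\dots,n$, and write $[e]=\{1,\dots,e\}$.

\begin{algorithm}
\caption{A deterministic algorithm}\label{alg}
\begin{algorithmic}
\State {\bf Input:} A nonnegative $k$-submodular function $f$ and a rule $p$.
\State {\bf Output:} A full labeling.
\State $u^0_{e,i}\gets s/q$ for all $e,i$.
\For{$j=0,\dots,J-1$}
 \State $\hat y_{e,i}\gets(\hat\Gamma_i([e])-\hat\Gamma_i([e-1]))/h_j$ for all $e,i$.
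 \For{$e\in V$}
  \State $y_e\gets\hat y_e+\sigma\mathbf1$, with the least $\sigma\ge0$ such that $y_e\in\mathcal C$.
  \State Round $p(y_e)$ to a distribution $\tilde p_e$ whose entries are positive multiples of $1/q$, with $\|\tilde p_e-p(y_e)\|_\infty\le k/q$.
  \State $u^{j+1}_e\gets u^j_e+\tilde p_e/q$.
 \EndFor
\EndFor
\State \Return the best output of the generator for $u^J$.
\end{algorithmic}
\end{algorithm}

For the rounding, give each label one unit of $1/q$, and divide the other $q-k$ units in proportion to $p(y_e)$ by rounding cumulative sums.

Let $\OPT=\max f$ and $W=16k\,\OPT/\eps$. Lemma~\ref{basic}(a) gives $\sum_{e,i}F_{e,i}(u^0)^+\le(q/s)\OPT\le W/2$. A vector $y\in\mathcal C$ satisfies $\|y\|_1\le2\sum_iy_i^+$. Since the gradient is nonincreasing and its blocks lie in $\mathcal C$,
\begin{equation}\label{grad}
 \|\nabla F(u)\|_1\le W\qquad(u\ge u^0).
\end{equation}
Put $g^j=\nabla F(u^j)$ and $d_j=\|g^j-g^{j+1}\|_1$. The vectors $g^j$ are coordinatewise nonincreasing in $j$, so $\sum_jd_j\le2W$.

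The generator only guarantees accurate values. The next lemma shows that the errors of the differences $\hat y_{e,i}$ do not accumulate over the elements. A similar use of submodularity appears in \cite{Thr}.

\begin{lemma}\label{estimate}
At iteration $j$, $\|\hat y-g^j\|_1\le d_j+W/q$.
\end{lemma}
\begin{proof}
Fix $i$ and $A$. In $\hat\Gamma_i(A)$, replace $R$, then $\ell$, then $Z$ by true samples. For fixed $\ell,Z$, the value is submodular in $R$. For fixed $R,Z$, it is $k$-submodular in $\ell$. Once $R$ and $\ell$ are true samples, the mean given $Z$ is a value of $F$. Its block for $e$ is $u^j_e/t_j$ when $e\in Z$, and is a fixed coordinatewise smaller vector otherwise, because $u^j_{e,i}\ge q^{-2}$. This mean is therefore submodular in $Z$. All three functions are nonnegative, so Theorem~\ref{main} gives $|\hat\Gamma_i(A)-\Gamma_i(A)|\le4q^{-4}\OPT$.

The function $\hat\Gamma_i$ is an average of submodular functions of $A$. Hence
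\[ \hat\Gamma_i(V)-\hat\Gamma_i(V\setminus A)\le h_j\sum_{e\in A}\hat y_{e,i}\le\hat\Gamma_i(A)-\hat\Gamma_i(\emptyset). \]
Every point $u^j+h_j\mathbf1_{A\times\{i\}}$ lies between $u^j$ and $u^{j+1}$. Replacing $\hat\Gamma_i$ by $\Gamma_i$ and using the monotonicity of the gradient, we get
\[ \sum_{e\in A}g^{j+1}_{e,i}-\frac{8\,\OPT}q\le\sum_{e\in A}\hat y_{e,i}\le\sum_{e\in A}g^j_{e,i}+\frac{8\,\OPT}q. \]
Use the upper bound for $A=\{e:\hat y_{e,i}>g^j_{e,i}\}$ and the lower bound for its complement. Summing over $i$ gives $\|\hat y-g^j\|_1\le d_j+16k\,\OPT/q$. \qed
\end{proof}

\begin{theorem}\label{ratio}
The output $z$ of Algorithm~\ref{alg} satisfies $f(z)\ge(\frac1{1+c}-\eps)\OPT$.
\end{theorem}
\begin{proof}
By pairwise monotonicity, $f$ has a full maximizer $o$. Let $\mathbf1_o$ be the point distribution at $o$, and put $o^j=u^j+(1-t_j)\mathbf1_o$. Then $o^J=u^J$, and Lemma~\ref{basic}(c) gives $F(o^0)\ge(1-\eps/2)\OPT$.

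Consider iteration $j$. By the mean value theorem,
\[ F(o^j)-F(o^{j+1})=\frac1q\sum_e\big(a_{e,o(e)}-\langle\tilde p_e,a_e\rangle\big), \]
where $a$ is the gradient at a point of the segment from $o^j$ to $o^{j+1}$. That point is at least $u^j$, so $a_e\in\mathcal C$ and $a_e\le g^j_e$.

Let $b_e=\|y_e-g^j_e\|_\infty$. Since $g^j_e\in\mathcal C$, the shift $\sigma$ is at most $\|\hat y_e-g^j_e\|_\infty$. Lemma~\ref{estimate} gives $\sum_eb_e\le2d_j+2W/q$.

Define $a'_e=\min\{y_e,a_e+b_e\mathbf1\}$ coordinatewise. Then $a'_e\le y_e$ and $\|a'_e-a_e\|_\infty\le b_e$. Also $a'_e\in\mathcal C$. This is clear for $\R_+^k$. For the other cone, take two entries. Either both come from $y_e$, or one has increased by $b_e$ while the other has decreased by at most $b_e$. In both cases their sum is nonnegative. Applying (\ref{rule}) to $a'_e$, and using $c\le1$, we obtain
\[ a_{e,o(e)}-\langle p(y_e),a_e\rangle\le c\,\langle p(y_e),g^j_e\rangle+3b_e. \]
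Sum over $e$. By (\ref{grad}), replacing $p(y_e)$ by $\tilde p_e$ on both sides costs at most $2kW/q$. Moreover,
\[ \langle\tilde p,g^j\rangle\le\langle\tilde p,g^{j+1}\rangle+d_j\le q\big(F(u^{j+1})-F(u^j)\big)+d_j. \]
Consequently,
\[ F(o^j)-F(o^{j+1})\le c\big(F(u^{j+1})-F(u^j)\big)+\frac{7d_j}q+\frac{(2k+6)W}{q^2}. \]
Over all iterations, the error terms add up to at most $(2k+20)W/q\le12kW/q\le\eps\,\OPT/4$. As $F(u^0)\ge0$, we have $(1+c)F(u^J)\ge(1-3\eps/4)\OPT$. Finally, $f(z)\ge(1-q^{-4})F(u^J)$ by Theorem~\ref{main}, and $q^{-4}\le\eps/4$. \qed
\end{proof}

A \emph{round} is a batch of queries that depends only on the answers to earlier batches.

\begin{theorem}\label{queries}
Algorithm~\ref{alg} uses $O(k^2/\eps^2)$ rounds, and $n^{\poly(k/\eps)}$ queries and operations.
\end{theorem}
\begin{proof}
The queries of iteration $j$ depend only on $u^j$. So there are $J+1\le q$ rounds, including the last step. Each seed has length $\poly(q)\log n$, and an iteration makes $k(n+1)$ queries for each triple of seeds. \qed
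\end{proof}

\begin{corollary}
For fixed $k\ge2$ and $\eps>0$, the following ratios for unconstrained maximization of a nonnegative function are achieved deterministically, in polynomial time and a constant number of rounds:
\begin{itemize}
\item $\frac k{2k-1}-\eps$ for monotone $k$-submodular functions;
\item $\frac{k^2+1}{2k^2+1}-\eps$ for $k$-submodular functions with $k\ge3$, which exceeds $1/2$ for small $\eps$;
\item $\frac12-\eps$ for bisubmodular functions and for submodular functions.
\end{itemize}
\end{corollary}
\begin{proof}
Use the rules in Theorem~\ref{rules}. For a submodular function $h$, run the algorithm on (\ref{embed}), which agrees with $h$ on full labelings. \qed
\end{proof}

\section{Conclusion}

For fixed $k$ and $\eps$, a seed of $O(\log n)$ bits preserves the mean of every nonnegative $k$-submodular function under uniform labels within $1\pm\eps$. The same construction gives deterministic estimates of the multilinear extension, and it derandomizes the framework of \cite{ITY} without monotonicity.

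Two questions remain about the size of the list. First, it is quasi-polynomial when probabilities are as small as $1/n$, and we do not know whether polynomial size is possible there. Second, Theorem~\ref{limits} does not show that the factor $\log n$ in the seed length is necessary.

Our maximization algorithm is polynomial only for fixed $k$ and $\eps$, and its exponent is large. Its nonmonotone ratio is that of the rule supplied to it. With the rules in Theorem~\ref{rules}, this is below the randomized ratio of \cite{Agg} for $k\ge5$.

\end{document}
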